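\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\1}{\bm{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fw}{\mathrm{f}}
\newcommand{\bw}{\mathrm{b}}
\newcommand{\bW}{\bm{W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Inference on the tail process at all levels and all lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

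\begin{document}
\maketitle

\begin{abstract}
Davis, Drees, Segers and Warcho\l{} [J.~Econometrics (2018) 205, 508--525] proved that the forward and backward estimators of the spectral tail process are jointly asymptotically normal at finitely many lags, with the argument of the backward estimator bounded away from zero. We remove both restrictions. With a power weight at the origin, the estimation errors converge to a tight Gaussian process, uniformly over all positive arguments and all lags up to $T_n\le n$. The threshold may be random. For deterministic thresholds with exceedance probability $v_n$, the convergence holds if and only if $v_n\log T_n\to0$. In standard models, the critical exponent of the weight for the backward estimator is half the tail index. The usual moment condition of order $2+\delta$ on clusters is replaced by a logarithmic one, which is shown to be sharp. The multiplier block bootstrap yields confidence bands that are simultaneous in the lag and the argument.
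\end{abstract}

\section{Introduction}\label{sec:intro}

After a large shock in a financial time series, one would like to know how large the subsequent observations will be and for how long the effect will last. The extremogram of \citet{DM09} and the spectral tail process of \citet{BS09} describe these features. Their estimates are usually plotted against the lag and then searched for departures from a model. Since the duration of the effect is unknown, such a search calls for error bounds that hold at all lags at once. Since the effect fades as the lag grows, the bounds should also cover aftershocks that are small relative to the initial shock.

Let $(X_t)_{t\in\ZZ}$ be nonnegative, stationary and regularly varying with index $\alpha>0$. Thus, given $X_0>u$, the finite-dimensional distributions of $(X_t/u)_t$ converge as $u\to\infty$ to those of the \emph{tail process} $Y=(Y_t)_t$. The variable $Y_0$ is Pareto$(\alpha)$ and independent of the \emph{spectral tail process} $\Theta=Y/Y_0$. By the time-change formula \citep[Theorem~3.1]{BS09}, for measurable $f\ge0$ and $j\in\ZZ$,
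\begin{equation}\label{eq:tc}
 \E\bigl[f\bigl((\Theta_{i+j}/\Theta_j)_{i\in\ZZ}\bigr)\,\Theta_j^\alpha\,\1(\Theta_j>0)\bigr]=\E[f(\Theta)\1(\Theta_{-j}>0)].
\end{equation}
The survival function of $\Theta_t$ at a \emph{level} $x>0$ therefore has two representations,
\begin{equation}\label{eq:two}
 \bar F_t(x):=\PP[\Theta_t>x]=\E[\Theta_{-t}^\alpha\1(x\Theta_{-t}<1)],
\end{equation}
which lead to the forward and the backward estimator, respectively.

These estimators were introduced for Markov chains by \citet{DSW15}. Building on \citet{DR10}, \citet[Theorem~3.1]{DDSW18} proved their joint asymptotic normality for $\beta$-mixing series. \citet{DK20} extended that theorem to random thresholds under an additional summability condition on triples of exceedances. \citet{KSW19} obtained finite-dimensional convergence of the forward estimator for functions of geometrically ergodic Markov chains, and \citet{DJN21} proposed a third estimator based on a projection. In all these results the lags are fixed, and the backward estimator is only considered at levels $x\ge y_0>0$. The uniform theory for the extremogram in \citet{D15} also concerns finitely many lags. A growing number of lags enters the integrated periodogram of \citet{MZ15}, through weighted sums. For ordinary autocovariances, the largest standardized error over a growing number of lags diverges and has a Gumbel limit after normalization \citep{XW14}.

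We prove a functional central limit theorem on the index set $(\ZZ\setminus\{0\})\times(0,\infty)$. There are three obstacles, and for each of them we show where the theorem stops being true.
\begin{itemize}
\item At small levels, the summands of the backward estimator are unbounded. We multiply its error by $(x\wedge1)^\gamma$. In standard models, every $\gamma>\alpha/2$ suffices, whereas for $\gamma<\alpha/2$ the supremum over all levels and lags diverges.
\item At lags beyond the range of dependence, the standardized error is of order $v_n^{1/2}$, where $v_n$ is the exceedance probability. Such errors remain negligible up to lag $T_n$ exactly when $v_n\log T_n\to0$. No faster mixing rate is needed than for fixed lags.
\item At intermediate lags, rare long clusters affect many lags at once. Square integrability of the cluster size, which is enough for fixed lags, is no longer enough. It suffices that clusters of size larger than $M$ contribute $o(1/\log M)$ to the second moment, and $O(1/\log M)$ does not suffice.
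\end{itemize}

Section~\ref{sec:method} recalls the estimators and the bootstrap. The limit theorems and the converse results are stated in Section~\ref{sec:theory}, and their conditions are checked for two classes of models in Section~\ref{sec:examples}. The proofs follow in Section~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}
\subsection{Estimators}

We observe $X_{1-T_n},\dots,X_{n+T_n}$, where $T_n\le n$ is the largest lag considered. Let $u_n\to\infty$ be deterministic, put $v_n=\PP[X_0>u_n]$, and assume $k_n:=nv_n\to\infty$. The threshold $\hat u_n$ in use may depend on the data. We assume that, for some fixed $s_0\in(0,1]$,
\begin{equation}\label{eq:thr}
 \hat u_n/u_n\to1\ \text{in probability},\qquad \PP[\hat u_n\ge s_0u_n]\to1 .
\end{equation}
For $\hat u_n=u_n$ one can take $s_0=1$. For $s_0<1$, the second requirement follows from the first.

The forward and backward estimators of $\bar F_t(x)$ are
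\begin{align*}
 \hat S_n^{\fw}(t,x)&=\frac{\sum_{i=1}^n\1(X_{i+t}>xX_i,\ X_i>\hat u_n)}{\sum_{i=1}^n\1(X_i>\hat u_n)},\\
 \hat S_n^{\bw}(t,x)&=\frac{\sum_{i=1}^n(X_{i-t}/X_i)^{\hat\alpha_n}\1(X_i>xX_{i-t},\ X_i>\hat u_n)}{\sum_{i=1}^n\1(X_i>\hat u_n)},
 \qquad
 \hat\alpha_n=\frac{\sum_{i=1}^n\1(X_i>\hat u_n)}{\sum_{i=1}^n\log^+(X_i/\hat u_n)}.
\end{align*}
With $\alpha(u)=1/\E[\log(X_0/u)\mid X_0>u]$, their pre-asymptotic counterparts at a threshold $u$ are
\[
 S_u^{\fw}(t,x)=\PP[X_t>xX_0\mid X_0>u],\qquad
 S_u^{\bw}(t,x)=\E[(X_{-t}/X_0)^{\alpha(u)}\1(X_0>xX_{-t})\mid X_0>u].
\]
Given exponents $\gamma_\fw,\gamma_\bw\ge0$, we study the weighted errors
\begin{equation}\label{eq:Gn}
 G_n^\iota(t,x)=k_n^{1/2}(x\wedge1)^{\gamma_\iota}\bigl\{\hat S_n^\iota(t,x)-S_{\hat u_n}^\iota(t,x)\bigr\}\1(|t|\le T_n),\qquad\iota\in\{\fw,\bw\},
\end{equation}
and write $G_n=(G_n^\fw,G_n^\bw)$. On sets of levels bounded away from zero, the weights have no effect on convergence.

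\subsection{Resampling}

For a block length $r_n$, let $I_j=\{(j-1)r_n+1,\dots,jr_n\}$, $j\in\ZZ$. Let $\xi_1,\xi_2,\dots$ be bounded iid variables with mean $0$ and variance $1$, independent of the series. The multiplier block bootstrap \citep{D15,DDSW18} gives weight $1+\xi_j$ to the terms with $i\in I_j$ in every sum above, including those in $\hat\alpha_n$. The threshold is left unchanged. Denote the resulting estimators by $\hat S_n^{*\iota}$, and define $G_n^*$ as in \eqref{eq:Gn} with $\hat S_n^{*\iota}-\hat S_n^\iota$ inside the braces. The same blocks are used at all lags, including lags much longer than $r_n$.

All these processes are well defined and bounded with probability tending to one. Otherwise we set them equal to zero.

\section{Large-sample theory}\label{sec:theory}
\subsection{Asymptotic normality of the estimators}

Fix a nonempty, relatively closed set of levels $K\subset(0,\infty)$, for instance $K=(0,\infty)$, and put $\TT=(\ZZ\setminus\{0\})\times K$. Let $\beta(l)$ be the $\beta$-mixing coefficient between $\sigma(X_i:i\le0)$ and $\sigma(X_i:i\ge l)$. Fix $\kappa\in[0,\alpha/2)$ and write
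\[
 W_i=X_i/u_n,\qquad \psi(z)=(z/s_0)^\kappa\{1+\log(z/s_0)\}\1(z>s_0),\qquad \Psi_j=\sum_{i\in I_j}\psi(W_i).
\]
The variable $\Psi_j$ measures the size of the cluster in block $j$. We use the following conditions.
\begin{description}
\item[(A)] $\PP[\Theta_t=x]=0$ for all $(t,x)\in\TT$.
\item[(B)] There are $l_n\to\infty$ with $l_n=o(r_n)$, $r_n=o(k_n^{1/2})$, $r_nv_n\to0$ and $\beta(l_n)n/r_n\to0$.
\item[(C1)] $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\ v_n^{-1}\sum_{L<j\le r_n}\E[\psi(W_0)\psi(W_j)]=0$.
\item[(C2)] $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{M\ge L}\frac{\log M}{r_nv_n}\E[\Psi_1^2\1(\Psi_1>M)]=0$.
\item[(D)] For all $c>0$, $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\ \max_{L<|t|\le r_n}\PP[W_t>c\mid W_0>s_0]=0$.
\end{description}
The rates in (B) are those of \citet{DDSW18}. As in \citet{DJN21}, we impose them on the series itself, and not only on windows of fixed length around its extremes. Condition (C1) is of the type used by \citet{KSW19}. For $\kappa=0$, conditions (C1) and (C2) follow from the two parts of condition (C) of \citet{DDSW18}, in the form in which \citet{DK20} state them; see Section~\ref{sec:examples}. Condition (D) says that a shock has no echo at a lag tending to infinity. It involves neither a rate nor a sum over lags.

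For a sequence $\bm z=(z_i)_{i\in\ZZ}$, put $\phi_0(\bm z)=\log^+z_0$, $\phi_1(\bm z)=\1(z_0>1)$ and
\begin{align*}
 \phi^\fw_{t,x}(\bm z)&=(x\wedge1)^{\gamma_\fw}\1(z_t>xz_0,\ z_0>1),\\
 \phi^\bw_{t,x}(\bm z)&=(x\wedge1)^{\gamma_\bw}(z_{-t}/z_0)^\alpha\1(z_0>xz_{-t},\ z_0>1).
\end{align*}
Let $Z$ be a centered Gaussian process indexed by these functions, with
\begin{equation}\label{eq:cov}
 \cov(Z(\phi),Z(\phi'))=\sum_{j\in\ZZ}\E\bigl[\phi(Y)\,\phi'((Y_{i+j})_{i\in\ZZ})\bigr].
\end{equation}
Define $G=(G^\fw,G^\bw)$ by
\begin{align*}
 G^\fw(t,x)&=Z(\phi^\fw_{t,x})-(x\wedge1)^{\gamma_\fw}\bar F_t(x)Z(\phi_1),\\
 G^\bw(t,x)&=Z(\phi^\bw_{t,x})-(x\wedge1)^{\gamma_\bw}\bar F_t(x)Z(\phi_1)\\
 &\qquad+(x\wedge1)^{\gamma_\bw}\E[\log(\Theta_t)\1(\Theta_t>x)]\,\{\alpha^2Z(\phi_0)-\alpha Z(\phi_1)\}.
\end{align*}
Weak convergence, denoted by $\rightsquigarrow$, is understood as in \citet{VW96}.

\begin{theorem}\label{thm:main}
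Assume \eqref{eq:thr}, (A), (B), (C1), (C2) and (D). Let $\gamma_\fw>\alpha/2$ and $\gamma_\bw>\alpha-\kappa$. If $T_n\to\infty$, $T_n\le n$ and
\begin{equation}\label{eq:lag}
 v_n\log T_n\to0,
\end{equation}
then $G_n\rightsquigarrow G$ in $\ell^\infty(\TT)^2$. The limit is tight, and $\sup_{x\in K}|G^\iota(t,x)|\to0$ almost surely as $|t|\to\infty$, for $\iota\in\{\fw,\bw\}$.
\end{theorem}

Often \eqref{eq:lag} is no restriction. Condition (B) implies $\beta(l_n)=o(n^{-1/2})$. If $\beta(l)\ge e^{-Cl}$ for some $C$ and all large $l$, this forces $\log n=o(r_n)$. Then $r_nv_n\to0$ gives \eqref{eq:lag} with $T_n=n$.

A bias condition allows centering at the limiting survival functions. The following is immediate from Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:bias}
Under the conditions of Theorem~\ref{thm:main}, suppose that, for $\iota\in\{\fw,\bw\}$,
\[
 \sup_{1\le|t|\le T_n}\sup_{x\in K}\,(x\wedge1)^{\gamma_\iota}|S^\iota_{\hat u_n}(t,x)-\bar F_t(x)|=o_P(k_n^{-1/2}).
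\]
Then the theorem remains true with $\bar F_t(x)$ in place of $S^\iota_{\hat u_n}(t,x)$ in \eqref{eq:Gn}.
\end{corollary}

\begin{remark}\label{rem:fixed}
For a fixed maximal lag $\tilde t$, the proof uses only \eqref{eq:thr}, (A) for these lags, (B) and (C1). Mixing is then needed only for the vectors $(X_{i-\tilde t},\dots,X_{i+\tilde t})\1(X_i>s_0u_n)$. If also $\PP[\Theta_t=0]=0$, one may take $\gamma_\fw=0$ and include $x=0$ for the forward estimator. Moreover, $\alpha(\hat u_n)$ may be replaced by $\alpha$ in the centering whenever $\alpha(\hat u_n)-\alpha=o_P(k_n^{-1/2})$. With $\kappa=0$ we thus recover the limits in \citet[Section~3.1]{DDSW18} and \citet[Theorem~2.1]{DK20}. Neither their moment condition of order $1+\delta$ nor the condition on triples is needed.
\end{remark}

The next theorem contains the three converse results.

\begin{theorem}\label{thm:sharp}
In (i) and (ii), assume \eqref{eq:thr}, (A), (B), (C1), (C2) and (D).
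\begin{enumerate}
\item[(i)] Let $K=(0,\infty)$ and $T_n=n$, and suppose $\PP[X_t=xX_0>0]=0$ for all $(t,x)\in\TT$. If $0\le\gamma_\bw<\kappa$, then $\sup_{\TT}|G_n^\bw|\to\infty$ in probability.
\item[(ii)] Let $\hat u_n=u_n$ and $x\in K$. If \eqref{eq:lag} fails, then there is $c>0$ such that, along a subsequence,
\[
 \PP\Bigl[\max_{r_n<t\le T_n}G_n^\fw(t,x)>c\Bigr]\to1 .
\]
Hence \eqref{eq:lag} is necessary for the conclusion of Theorem~\ref{thm:main}.
\item[(iii)] There are a geometrically $\beta$-mixing, regularly varying series and sequences $u_n,r_n$ with the following properties, for $\hat u_n=u_n$, $s_0=1$, $\kappa=0$ and $K=\{1/2\}$. Conditions (A), (B), (C1) and (D) hold, $v_n\log n\to0$, and the double limit in (C2) is finite. Yet $G_n^\fw$ has no tight weak limit in $\ell^\infty(\TT)$, however slowly $T_n\to\infty$.
\end{enumerate}
\end{theorem}

If the conditions hold for every $\kappa<\alpha/2$, as in the examples below, then Theorems~\ref{thm:main} and~\ref{thm:sharp}(i) identify $\alpha/2$ as the critical value of $\gamma_\bw$. We do not treat the boundary case $\gamma_\bw=\alpha/2$, and we make no optimality claim for $\gamma_\fw$.

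\subsection{Consistency of the multiplier block bootstrap}

The bootstrap theorems of \citet{DDSW18} and \citet{DK20} are stated for fixed levels and finitely many lags. Here is the simultaneous version.

\begin{theorem}\label{thm:boot}
Under the conditions of Theorem~\ref{thm:main}, let $G_n^*$ and $G_n^{**}$ be computed from two independent sequences of multipliers. Then $(G_n,G_n^*,G_n^{**})\rightsquigarrow(G,G',G'')$, where $G,G',G''$ are iid.

Fix $\iota\in\{\fw,\bw\}$ and $p\in(0,1)$. Let $c_n^*$ be the conditional $p$-quantile, given the data, of
\[
 \sup_{1\le|t|\le T_n}\sup_{x\in K}\,(x\wedge1)^{\gamma_\iota}|\hat S_n^{*\iota}(t,x)-\hat S_n^\iota(t,x)|.
\]
If $\sup_\TT|G^\iota|$ has a continuous distribution function, then
\[
 \PP\bigl[\,|\hat S_n^\iota(t,x)-S^\iota_{\hat u_n}(t,x)|\le c_n^*(x\wedge1)^{-\gamma_\iota}\ \text{for all } 1\le|t|\le T_n,\ x\in K\bigr]\to p .
\]
Under the condition of Corollary~\ref{cor:bias}, the same holds with $\bar F_t(x)$ in place of $S^\iota_{\hat u_n}(t,x)$.
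\end{theorem}

\section{Examples}\label{sec:examples}

\begin{lemma}\label{lem:mink}
Condition (C2) holds if, for some $\eta>0$,
\begin{equation}\label{eq:mink}
 \sum_{j=0}^{r_n}\bigl(v_n^{-1}\E[\{\psi(W_0)\psi(W_j)\}^{1+\eta}]\bigr)^{1/(1+\eta)}=O(1).
\end{equation}
\end{lemma}

For $\kappa=0$ and $1-\eps<s_0$, we have $\psi(z)\le C\log^+(z/(1-\eps))$. Thus conditions (2.9) and (2.11) of \citet{DK20} imply (C1) and \eqref{eq:mink}, respectively.

\paragraph{Finitely dependent series.}
Suppose $\beta(l)=0$ for some $l$. For $j\ge l$ the expectations in (C1), (D) and \eqref{eq:mink} factorize. Hence (B), (C1), (C2) and (D) hold for every $\kappa<\alpha/2$ and every threshold sequence with $v_n\to0$ and $nv_n\to\infty$, if $r_n\to\infty$ slowly enough. Here \eqref{eq:lag} is a real restriction.

\paragraph{Stochastic recurrence equations.}
Let $X_t=A_tX_{t-1}+B_t$ with iid nonnegative pairs $(A_t,B_t)$, where $A_1$ has a continuous law and $\E A_1^\alpha=1$. Suppose the stationary causal solution is regularly varying with index $\alpha$ and geometrically $\beta$-mixing. For $t>0$, $\Theta_t$ has the law of $A_1\cdots A_t$. By \eqref{eq:tc}, condition (A) holds with $K=(0,\infty)$.

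Write $X_j=A_1\cdots A_jX_0+R$, where $0\le R\le X_j$ and $(A_1,\dots,A_j,R)$ is independent of $X_0$. For $\kappa<p<\alpha/2$ and $c>0$, the function $\chi(z)=z^p\1(z>c)$ satisfies $\chi(z+z')\le\chi(2z)+\chi(2z')$. By Karamata's theorem,
\[
 v_n^{-1}\E[\chi(W_0)\chi(W_j)]\le C\{(\E A_1^p)^j+v_n\},\qquad\text{where }\E A_1^p<1 .
\]
For small $\eta$ we have $\psi^{1+\eta}\le C\chi$ when $c\le s_0$. So (C1), (D) and \eqref{eq:mink} hold if $r_n^{1+\eta}v_n=O(1)$. Suppose $(\log n)^2=o(nv_n)$ and $v_n=O((\log n)^{-1-\eps})$ for some $\eps>0$, and let $r_n/\log n\to\infty$ slowly. Then Theorems~\ref{thm:main} and~\ref{thm:boot} apply with $T_n=n$, $K=(0,\infty)$ and any $\gamma_\fw,\gamma_\bw>\alpha/2$.

\section{Proofs}\label{sec:proofs}

We drop the index $n$ from $u,v,k,r,l$, and put $m=\lfloor n/r\rfloor$ and $\bW_i=(W_{i+j})_{j\in\ZZ}$. The constants $C,c>0$ may change from line to line.

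\begin{proof}[Proof of Lemma~\ref{lem:mink}]
Put $\psi_i=\psi(W_i)\in\{0\}\cup[1,\infty)$. Telescoping gives
\[
 \Psi_1^{2+\eta}\le(2+\eta)\sum_{i=1}^r\psi_i\Bigl(\sum_{j=i}^r\psi_j\Bigr)^{1+\eta}\le(2+\eta)\sum_{i=1}^r\Bigl(\sum_{j=i}^r\psi_i\psi_j\Bigr)^{1+\eta}.
\]
By Minkowski's inequality, $\E\Psi_1^{2+\eta}=O(rv)$, which implies (C2).
\end{proof}

\subsection{Notation and tools}

Choose $\gamma,a_-,a_+$ with $\gamma\le\gamma_\fw$ and $\alpha/2<\gamma<a_-<\alpha<a_+<\gamma_\bw+\kappa$. Let $\HH$ consist of the functions
\begin{align*}
 h^\fw_{x,s,a}(z,z')&=(x\wedge1)^{\gamma_\fw}\1(z'>xz,\ z>s),\\
 h^\bw_{x,s,a}(z,z')&=(x\wedge1)^{\gamma_\bw}(z'/z)^a\1(z>xz',\ z>s),
\end{align*}
for $x\in K$, $s\in[s_0,2]$ and $a\in[a_-,a_+]$. Put
\[
 w(z)=(z\wedge1)^\gamma+\psi(z),\qquad H(z,z')=\1(z>s_0)w(z').
\]
We claim that
\begin{equation}\label{eq:env}
 |\partial_a^jh|\le CH,\qquad h\in\HH,\ j=0,1,2.
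\end{equation}
Let $z>s_0$ and $\varrho=z'/z$, so that $\varrho\wedge1\le(z'\wedge1)/s_0$. We have $h^\fw\le(\varrho\wedge1)^\gamma$. If $\varrho\le1$, then $\varrho^a|\log\varrho|^j\le C\varrho^\gamma$. If $\varrho>1$, then $h^\bw$ vanishes unless $x<1/\varrho$, so $|\partial_a^jh^\bw|\le\varrho^{a_+-\gamma_\bw}(\log\varrho)^j\le C\varrho^\kappa\le C\psi(z')$. This proves \eqref{eq:env}.

Since $2\kappa<\alpha<2\gamma$, Karamata's theorem provides $\delta>0$ with
\begin{equation}\label{eq:mom}
 \E\psi(W_0)^{2+\delta}=O(v),\qquad \E w(W_0)^2=O(v).
\end{equation}
By (B), $\beta(r)=o(r/n)=o(v)$. Therefore, for every $c>0$,
\begin{equation}\label{eq:farpair}
 \sup_{|t|>r}\PP[W_0>s_0,\ W_t>c]\le Cv^2+\beta(r)=o(v).
\end{equation}

Put $\phi_{0,s}(\bm z)=\log^+(z_0/s)$, $\phi_{1,s}(\bm z)=\1(z_0>s)$ and
\[
 \phi^\fw_{t,x,s,a}(\bm z)=h^\fw_{x,s,a}(z_0,z_t),\qquad \phi^\bw_{t,x,s,a}(\bm z)=h^\bw_{x,s,a}(z_0,z_{-t}).
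\]
To treat the estimators and their bootstrap versions together, let either $\zeta_j=1$ for all $j$, or $\zeta_j=1+\xi_j$ for all $j$. Define
\[
 \Pn\phi=\frac1k\sum_j\zeta_j\sum_{i\in I_j\cap[1,n]}\phi(\bW_i),\qquad P_n\phi=\frac1v\E\phi(\bW_0),\qquad Z_n^\zeta=k^{1/2}(\Pn-P_n).
\]
The last, incomplete block contains an exceedance of $s_0u$ with probability $O(rv)$. Its contribution to the centering is $O(rv/k^{1/2})$, uniformly over all our functions and lags. We omit this block in Propositions~\ref{prop:fixed} and~\ref{prop:large}.

For finitely many lags, our functions form a VC-subgraph class, and so does $\HH$. Indeed, after taking logarithms where the functions are positive, the subgraphs for $\HH$ are fixed Boolean combinations of positivity sets of finite-dimensional function spaces, while $\phi_{0,s}$ and $\phi_{1,s}$ are monotone in $s$; see \citet[Lemmas~2.6.15 and~2.6.17]{VW96}. By right-continuity in $x$ and $s$ and continuity in $a$, all suprema can be taken over countable sets.

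We use three standard facts.

\emph{Coupling} \citep{E84}. The joint law of $q$ successive stretches of the series, at distances at least $l$, is within total variation distance $(q-1)\beta(l)$ of the product of their laws. By (B), we may thus treat $O(m)$ such stretches as independent, at a cost of $o(1)$ in any probability.

\emph{Symmetrization} \citep[Lemma~2.3.7]{VW96}. Let $g_j$ be independent processes with $\sup_h\sum_j\var g_j(h)\le\eps^2/8$, and let $e_j$ be independent random signs. Then
\begin{equation}\label{eq:sym}
 \PP\Bigl[\sup_h\Bigl|\sum_j(g_j-\E g_j)(h)\Bigr|>\eps\Bigr]\le4\PP\Bigl[\sup_h\Bigl|\sum_je_jg_j(h)\Bigr|>\eps/4\Bigr].
\end{equation}

\emph{Concentration} \citep{B02}. Let $g_j$ be centered iid processes on a countable set with $|g_j|\le b$. Put $S=\sup_h|\sum_jg_j(h)|$, and let $\nu\ge\sup_h\sum_j\var g_j(h)+2b\E S$. Then
\begin{equation}\label{eq:bous}
 \PP[S\ge\E S+\eps]\le\exp\Bigl\{-\frac{\eps}{2b}\log\Bigl(1+\frac{b\eps}{\nu}\Bigr)\Bigr\}.
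\end{equation}

The next lemma passes from a class of functions to its block sums, with constants that do not depend on the block length. The change of measure in its proof is of the kind used by \citet{BP19} for regeneration blocks.

\begin{lemma}\label{lem:ent}
Let $\mathcal G$ be a VC-subgraph class with envelope $\bar g$. For $\omega=(\zeta,z_1,\dots,z_r)$, put $f_g(\omega)=\zeta\sum_ig(z_i)$ and $F(\omega)=|\zeta|\sum_i\bar g(z_i)$. For every finitely supported measure $Q$ and $0<\eps<1$, the class $\{f_g\}$ is covered by $(C/\eps)^C$ balls of radius $\eps\|F\|_{Q,2}$ in $L^2(Q)$. Consequently, if $\mathcal G$ is countable,
\begin{align}
 \E\sup_g\Bigl|\sum_j\{f_g(\omega_j)-\E f_g(\omega_j)\}\Bigr|&\le C\Bigl(\sum_j\E F(\omega_j)^2\Bigr)^{1/2}&&\text{for iid }\omega_j,\label{eq:max}\\
 \PP\Bigl[\sup_g\Bigl|\sum_je_jf_g(\omega_j)\Bigr|>\eps\Bigr]&\le2\exp\Bigl\{-\frac{\eps^2}{C\sum_jF(\omega_j)^2}\Bigr\}&&\text{for fixed }\omega_j,\ \eps>0.\label{eq:subg}
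\end{align}
The constants depend only on the VC index.
\end{lemma}

\begin{proof}
Omit the terms with $\bar g(z_i)=0$. By the Cauchy--Schwarz inequality,
\[
 (f_g-f_{g'})^2(\omega)\le F(\omega)|\zeta|\sum_i(g-g')^2(z_i)/\bar g(z_i).
\]
The measure $Q'=\sum_\omega Q\{\omega\}F(\omega)|\zeta|\sum_i\bar g(z_i)^{-1}\delta_{z_i}$ thus satisfies $\|f_g-f_{g'}\|_{Q,2}\le\|g-g'\|_{Q',2}$ and $\|\bar g\|_{Q',2}=\|F\|_{Q,2}$. The covering bound follows from the one for VC-subgraph classes. The two inequalities are the usual entropy integral bounds. See \citet[Theorems~2.6.7 and~2.14.1, Corollary~2.2.5]{VW96}.
\end{proof}

\subsection{Fixed lags}

Fix $L$. Let $\bar K$ be the closure of $K$ in $[0,\infty]$, and set $h^\iota_{x,s,a}=0$ for $x\in\{0,\infty\}$. The functions $\phi_{0,s}$, $\phi_{1,s}$ and $\phi^\iota_{t,x,s,a}$ with $1\le|t|\le L$ and $x\in\bar K$ form a family $(\phi_\lambda)$ indexed by a compact metric space $\Lambda$.

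\begin{proposition}\label{prop:fixed}
Assume (A), (B) and (C1).
\begin{enumerate}
\item[(i)] $P_n\phi_\lambda$ and $P_n\partial_a\phi_\lambda$ converge uniformly on $\Lambda$ to continuous limits. For $s=1$, the limits are $\E\phi_\lambda(Y)$ and $\E\partial_a\phi_\lambda(Y)$.
\item[(ii)] The processes $\lambda\mapsto Z_n^\zeta(\phi_\lambda)$ are asymptotically uniformly equicontinuous in probability.
\item[(iii)] Let $\xi,\xi'$ be independent multiplier sequences. On the part of $\Lambda$ where $s=1$ and $a=\alpha$, we have $(Z_n^1,Z_n^{1+\xi},Z_n^{1+\xi'})\rightsquigarrow(Z,Z+Z',Z+Z'')$, where $Z,Z',Z''$ are iid.
\item[(iv)] $\E\Psi_1^2=O(rv)$ and $\max_{|j|\le3m}\Psi_j=o_P(k^{1/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Phi(\bm z)=\1(z_0>s_0)\sum_{|t|\le L}\psi(z_t)$. All the functions in (i) are bounded by $C\Phi$, and $P_n\Phi^{2+\delta}=O(1)$ by \eqref{eq:mom}.

Given $W_0>s_0$, the sequence $\bW_0$ converges in distribution to $s_0Y$. Let $\lambda_n\to\lambda$, and let $\bm z_n\to\bm z$ coordinatewise with $z_0>0$. Then $\phi_{\lambda_n}(\bm z_n)\to\phi_\lambda(\bm z)$, and likewise for $\partial_a\phi$, unless $z_0=s$, or $x\in K$ and $z_t=xz_0$ (forward case), or $x\in K$ and $z_0=xz_{-t}$ (backward case). These exceptional sets are null for $s_0Y$, by (A) and \eqref{eq:tc}. For the unweighted forward function at $x=0$ in Remark~\ref{rem:fixed}, the exceptional set is $\{z_t=0\}$. The extended continuous mapping theorem, uniform integrability and compactness of $\Lambda$ now give (i). They also give
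\begin{equation}\label{eq:L2}
 P_n(\phi_{\lambda_n}-\phi_{\lambda_n'})^2\to0\quad\text{whenever }\operatorname{dist}(\lambda_n,\lambda_n')\to0 .
\end{equation}

Let $\Delta_n(L')=v^{-1}\sum_{L'<|j|\le r}\E[\Phi(\bW_0)\Phi(\bW_j)]$. Then
\begin{equation}\label{eq:tail}
 \lim_{L'\to\infty}\limsup_{n\to\infty}\Delta_n(L')=0 .
\end{equation}
This follows from (C1), apart from a bounded number of terms $\E[\psi(W_0)\psi(W_j)]$ with $r<j\le r+2L$. Those are $o(v)$ by H\"older's inequality, \eqref{eq:mom} and \eqref{eq:farpair}. For $|g_n|\le C\Phi$ and $q\le r$, stationarity gives
\begin{equation}\label{eq:block}
 \frac1{qv}\E\Bigl(\sum_{i=1}^qg_n(\bW_i)\Bigr)^2\le(2L'+1)P_ng_n^2+C\Delta_n(L').
\end{equation}
So the left side is bounded, and it tends to zero if $P_ng_n^2\to0$.

Choose $A_n\to\infty$ with $A_nr=o(k^{1/2})$, and let $g_n=\Phi\1(\Phi>A_n)$. Put $F=\sum_{i=1}^r\Phi(\bW_i)$. For large $n$, the inequality $F>\eps k^{1/2}$ implies $F\le2\sum_{i=1}^rg_n(\bW_i)$. Hence \eqref{eq:block} yields
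\begin{equation}\label{eq:lind}
 \E F^2=O(rv),\qquad\E[F^2\1(F>\eps k^{1/2})]=o(rv)\quad\text{for all }\eps>0.
\end{equation}
As $\Psi_1\le F$, this proves (iv).

For (ii), treat odd and even blocks separately, and make them independent by coupling. By \citet[Theorem~2.11.1]{VW96}, a centered sum of independent processes on a totally bounded space is asymptotically equicontinuous under three conditions. The first is the Lindeberg condition for the envelopes, which is \eqref{eq:lind}. The second is that the summed second moments of the increments tend to zero with the distance. This follows from \eqref{eq:L2} and \eqref{eq:block}. The third is that the random $L^2$ entropy integral over $(0,\delta_n)$ tends to zero in probability whenever $\delta_n\downarrow0$. This follows from Lemma~\ref{lem:ent}, since the sum of the squared normalized envelopes is $O_P(1)$.

For (iii), it remains to consider finite-dimensional distributions. Remove the last $l+2L$ terms of each block. After coupling the removed parts, their normalized sum has variance $O(l/r)$ by \eqref{eq:block}, so it is negligible. The shortened blocks can be coupled as well, and they satisfy the Lindeberg condition. For fixed $j$, the quantity $v^{-1}\E[\phi(\bW_0)\phi'(\bW_j)]$ converges to the $j$th term of \eqref{eq:cov}. The argument is that for (i): we have $\PP[Y_j=1]=0$, and by \eqref{eq:tc} the law of $(\Theta_{i+j}/\Theta_j)_i$ on $\{\Theta_j>0\}$ is absolutely continuous with respect to that of $\Theta$. By \eqref{eq:tail}, the limit can be interchanged with the sum over $j$. Products of means contribute $O(rv)\to0$. The limiting covariance of $Z_n^\zeta(\phi)$ and $Z_n^{\zeta'}(\phi')$, after these modifications, is therefore $\E[\zeta_1\zeta_1']$ times \eqref{eq:cov}. The Lindeberg theorem gives (iii).
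\end{proof}

\subsection{Large lags}

For $h\in\HH$, define
\[
 f_{j,t}(h)=\sum_{i\in I_j}h(W_i,W_{i+t}),\qquad F_{j,t}=\sum_{i\in I_j}H(W_i,W_{i+t}),
\]
and $Z_n^\zeta(t,h)=k^{-1/2}\sum_{j=1}^m\{\zeta_jf_{j,t}(h)-\E f_{j,t}(h)\}$. Block $j$ contains at most $\Psi_j$ exceedances of $s_0u$. Hence
\begin{equation}\label{eq:F}
 F_{j,t}\le\Psi_j+\sum_{i\in I_j}\psi(W_{i+t}),\qquad
 F_{j,t}^2\le\Psi_j\sum_{i\in I_j}\1(W_i>s_0)w(W_{i+t})^2 .
\end{equation}
Put $d_n(L)=\sup_{|t|>L}v^{-1}\E H(W_0,W_t)$. For $c<s_0$,
\[
 \E H(W_0,W_t)\le c^\gamma\PP[W_0>s_0]+\bigl(\PP[W_0>s_0,W_t>c]\,\E w(W_0)^2\bigr)^{1/2}.
\]
By (D), \eqref{eq:mom} and \eqref{eq:farpair}, it follows that
\begin{equation}\label{eq:dn}
 \lim_{L\to\infty}\limsup_{n\to\infty}d_n(L)=0.
\end{equation}

\begin{proposition}\label{prop:large}
Under the conditions of Theorem~\ref{thm:main}, for every $\eps>0$,
\[
 \lim_{L\to\infty}\limsup_{n\to\infty}\PP\Bigl[\max_{L<|t|\le T_n}\sup_{h\in\HH}|Z_n^\zeta(t,h)|>\eps\Bigr]=0 .
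\]
\end{proposition}

\begin{proof}
\textbf{Part 1: lags $L<|t|\le4r$.}
In this part $t$ ranges over these lags. Let $\tilde I_j=I_{j-4}\cup\dots\cup I_{j+4}$ and
\[
 V_j=2\sum_{i\in\tilde I_j}\psi(W_i),\qquad R_j=\sum_{i\in\tilde I_j}w(W_i)^2 .
\]
By \eqref{eq:F} and \eqref{eq:mom},
\begin{equation}\label{eq:count}
 F_{j,t}\le V_j,\qquad\sum_tF_{j,t}^2\le V_j^2R_j,\qquad\E R_j\le Crv .
\end{equation}
Since $V_j\le18\max_{|i-j|\le4}\Psi_i$, condition (C2) also holds for $V_1$. It suffices to bound the sum over $j$ in one residue class modulo~$10$. All sums over $j$ in this part are restricted to that class. By coupling, we take the corresponding stretches $\tilde I_j$ to be independent. Set
\begin{gather*}
 \hat\sigma_t^2=\frac1k\sum_jF_{j,t}^2,\qquad U_t(M)=\frac1k\sum_jF_{j,t}^2\1(V_j\le M),\\
 \hat\tau(M)=\frac1k\sum_jV_j^2\1(V_j>M),\qquad\hat R=\frac1k\sum_jR_j .
\end{gather*}
Then $\E\hat R\le C$ and
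\begin{equation}\label{eq:split}
 \hat\sigma_t^2\le U_t(M)+\hat\tau(M),\qquad\sum_tU_t(M)\le M^2\hat R .
\end{equation}

\emph{Step 1: the largest empirical variance.}
By \eqref{eq:count}, $\E U_t(M)\le Md_n(L)$ and $\sum_t\var U_t(M)\le CM^4/k$. Hence
\[
 \E\max_t\hat\sigma_t^2\le Md_n(L)+CM^2k^{-1/2}+\E\hat\tau(M).
\]
Let $n$, $L$ and $M$ tend to infinity in this order. By \eqref{eq:dn} and (C2),
\begin{equation}\label{eq:maxvar}
 \lim_{L\to\infty}\limsup_{n\to\infty}\E\max_t\hat\sigma_t^2=0 .
\end{equation}

\emph{Step 2: an empirical version of (C2).}
Fix $\eta\in(0,1)$. Choose $M_0\ge3$ such that $\E\hat\tau(M)\le\eta^3/\log M$ for all $M\ge M_0$ and all large $n$. Define $M_*$ by $M_*^2\log M_*=k$. For large $n$,
\[
 \PP[\max_jV_j>M_*]\le k\E\hat\tau(M_*)/M_*^2\le\eta .
\]
For $M_0\le M\le M_*$, the variable $k^{-1}\sum_jV_j^2\1(M<V_j\le M_*)$ has mean at most $\eta/\log M$ and variance at most
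\[
 M_*^2\E\hat\tau(M)/k\le\eta^3/(\log M_*\log M).
\]
By Chebyshev's inequality, it exceeds $2\eta/\log M$ with probability at most $\eta\log M/\log M_*$. Along the points $M=M_0^{2^i}\le M_*$, $i\ge0$, these probabilities sum to at most $2\eta$. As $\hat\tau$ is nonincreasing, with probability at least $1-3\eta$ we have
\begin{equation}\label{eq:emp}
 \hat\tau(M)\le4\eta/\log M\quad\text{for all }M\ge M_0 .
\end{equation}

\emph{Step 3: ordering the variances.}
Let $\hat\sigma_{(1)}^2\ge\hat\sigma_{(2)}^2\ge\cdots$ be the ordered values of $\hat\sigma_t^2$. Among any $p$ lags, one has $U_t(M)\le M^2\hat R/p$. Taking $M=p^{1/4}$ in \eqref{eq:split}, we get
\[
 \hat\sigma_{(p)}^2\le\hat Rp^{-1/2}+\hat\tau(p^{1/4}).
\]
With probability at least $1-4\eta$, both \eqref{eq:emp} and $\hat R\le C/\eta$ hold. On this event, $\hat\sigma_{(p)}^2\le17\eta/\log p$ for all $p>p_0$, where $p_0\ge1/\eta$ is an integer not depending on $n$ or $L$. By \eqref{eq:subg}, given the data and the multipliers, the probability that
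\[
 \max_t\sup_h\Bigl|k^{-1/2}\sum_je_j\zeta_jf_{j,t}(h)\Bigr|>\eps/4
\]
is then at most
\[
 2p_0\exp\{-\eps^2/(C\hat\sigma_{(1)}^2)\}+2\sum_{p>p_0}p^{-\eps^2/(17C\eta)} .
\]
For small $\eta$, the second term is at most $2\sum_{p>p_0}p^{-2}\le2\eta$. By \eqref{eq:maxvar}, the expectation of the first term vanishes as $n\to\infty$ and then $L\to\infty$. Relation \eqref{eq:maxvar} also permits the use of \eqref{eq:sym}. Since $\eta$ is arbitrary, Part~1 is complete.

\medskip
\textbf{Part 2: lags $4r<|t|\le T_n$.}
A separate coupling for each lag would be too costly. We show that four couplings serve all lags.

\emph{Step 1: decomposition.}
For $\rho\in\{0,1,2,3\}$, delete the blocks $I_j$ with $j\equiv\rho\pmod4$. What remains are the segments
\[
 B_p^\rho=I_{4p+\rho+1}\cup I_{4p+\rho+2}\cup I_{4p+\rho+3},\qquad p\in\ZZ,
\]
which are more than $r$ apart. Given $t$, put $d=\lfloor t/r\rfloor$. Then $I_j+t\subset I_{j+d}\cup I_{j+d+1}$ and $|d|,|d+1|\ge3$. For each residue class $q$ of $j$ modulo~$4$, choose $\rho$ not congruent to $q$, $q+d$ or $q+d+1$. For $j$ in this class, $I_j$ lies in a segment $B_p^\rho$ and $I_j+t$ lies in $B_{p+\Delta}^\rho$. Here $\Delta\ne0$ does not depend on $j$, and different $j$ have different $p$. Split the class according to the parity of $\lfloor p/|\Delta|\rfloor$. Within each half, the pairs $\{p,p+\Delta\}$ are disjoint.

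For each $t$, the set $\{1,\dots,m\}$ is now divided into eight groups, each attached to one value of $\rho$. It suffices to fix $\rho$ and to bound the sums over all groups attached to it, for all lags simultaneously. Make the $O(m)$ relevant segments $B_p^\rho$ independent. This is a single coupling, and afterwards the summands within each group are iid.

The coupling changes the means, but negligibly. The law of a pair of segments changes by at most $\beta(r)$ in total variation. Under both laws, $\E F_{j,t}^2\le Crv$ by the first inequality in \eqref{eq:F} and Proposition~\ref{prop:fixed}(iv). By the Cauchy--Schwarz inequality, the centering changes by at most
\[
 Cmk^{-1/2}\{\beta(r)rv\}^{1/2}\le C\{m\beta(r)\}^{1/2}\to0,
\]
uniformly in $t$ and $h$. We work under the new law from now on. Independence, the second inequality in \eqref{eq:F}, and \eqref{eq:mom} give the better bound
\begin{equation}\label{eq:small}
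 \E F_{j,t}^2\le\E\Psi_1^2\,\E w(W_0)^2\le Crv^2 .
\end{equation}

\emph{Step 2: truncation.}
Put $\delta'=1/2-1/(2+\delta)$ and $c_0=2\delta'/5$. With constants $b_0,A>0$ to be chosen, let
\[
 b=b_0\ \text{ if }v\le n^{-c_0},\qquad b=Av\ \text{ if }v>n^{-c_0}.
\]
We claim that $\max_{j,t}F_{j,t}\le bk^{1/2}$ with probability tending to one. It is enough to check this under the original law. In the first case it follows from \eqref{eq:F} and Proposition~\ref{prop:fixed}(iv). In the second case, \eqref{eq:mom} shows that $\max_{|i|\le2n}\psi(W_i)\le n^{1/(2+\delta)}$ with probability $1-O(v)$. On that event,
\[
 k^{-1/2}F_{j,t}\le2rn^{-\delta'}v^{-1/2}\le2rv^2=o(v).
\]
So we may replace the summands by $g_j(h)=k^{-1/2}\zeta_jf_{j,t}(h)\1(F_{j,t}\le bk^{1/2})$. By \eqref{eq:small}, this changes the centering by at most $Cv/b$. Fix $\eps>0$, and choose $A$ so large that $Cv/b\le\eps$ for large $n$ in both cases.

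\emph{Step 3: concentration.}
For one group, let $S=\sup_h|\sum_j(g_j-\E g_j)(h)|$. Apply \eqref{eq:max}, absorbing the indicator into the multiplier. By \eqref{eq:small}, $\E S\le Cv^{1/2}$ and $\sup_h\sum_j\var g_j(h)\le Cv$. For large $n$, inequality \eqref{eq:bous} yields
\[
 \PP[S>2\eps]\le\exp\Bigl\{-\frac{\eps}{Cb}\log\Bigl(1+\frac{\eps b}{C(v+bv^{1/2})}\Bigr)\Bigr\}.
\]
If $v\le n^{-c_0}$, the right side is at most $(2Cv^{1/2}/\eps)^{\eps/(Cb_0)}$, which is $O(n^{-2})$ for small enough $b_0$. If $v>n^{-c_0}$, it is at most $e^{-c/v}$. There are at most $16T_n$ groups, and
\[
 16T_n\{O(n^{-2})+e^{-c/v}\}\to0
\]
by $T_n\le n$ and \eqref{eq:lag}. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\subsection{The limit theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:boot}]
Let $G_n^\zeta$ be defined by \eqref{eq:Gn} with the estimators computed from the weights $\zeta$. Thus $G_n=G_n^1$ and $G_n^*=G_n^{1+\xi}-G_n^1$. Put $\hat s=\hat u_n/u$, $a_n=\alpha(\hat u_n)=P_n\phi_{1,\hat s}/P_n\phi_{0,\hat s}$ and $\hat a=\Pn\phi_{1,\hat s}/\Pn\phi_{0,\hat s}$. By \eqref{eq:thr} and Proposition~\ref{prop:fixed}, we have $a_n\to\alpha$ and $\Pn\phi_{1,\hat s}\to1$ in probability, and
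\begin{equation}\label{eq:hill}
 k^{1/2}(\hat a-a_n)=\frac{Z_n^\zeta(\phi_{1,\hat s})-a_nZ_n^\zeta(\phi_{0,\hat s})}{\Pn\phi_{0,\hat s}}
 =\alpha Z_n^\zeta(\phi_1)-\alpha^2Z_n^\zeta(\phi_0)+o_P(1).
\end{equation}
In particular, $\hat s\in[s_0,2]$ and $\hat a,a_n\in[a_-,a_+]$ with probability tending to one. For $|t|\le T_n$, write $\phi_a=\phi^\iota_{t,x,\hat s,a}$ and $\mu=P_n\phi_{a_n}/P_n\phi_{1,\hat s}$. The corresponding coordinate of $G_n^\zeta$ equals
\begin{equation}\label{eq:id}
 \frac{Z_n^\zeta(\phi_{\hat a})-\mu Z_n^\zeta(\phi_{1,\hat s})+k^{1/2}P_n(\phi_{\hat a}-\phi_{a_n})}{\Pn\phi_{1,\hat s}} .
\end{equation}

Consider first $|t|\le L$. By Proposition~\ref{prop:fixed}(ii), we may replace $(\hat s,\hat a)$ by $(1,\alpha)$ in the arguments of $Z_n^\zeta$. By Proposition~\ref{prop:fixed}(i) and \eqref{eq:two}, $\mu\to(x\wedge1)^{\gamma_\iota}\bar F_t(x)$ in probability, uniformly in $x$. The last term in the numerator vanishes for $\iota=\fw$. For $\iota=\bw$, the mean value theorem shows that it equals
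\[
 k^{1/2}(\hat a-a_n)\bigl\{(x\wedge1)^{\gamma_\bw}\E[\Theta_{-t}^\alpha\log(\Theta_{-t})\1(x\Theta_{-t}<1)]+o_P(1)\bigr\},
\]
uniformly in $x$. By \eqref{eq:tc}, the expectation is $-\E[\log(\Theta_t)\1(\Theta_t>x)]$. So, up to $o_P(1)$, the process $G_n^\zeta$ is obtained from $Z_n^\zeta$ by the bounded linear map that takes $Z$ to $G$. Proposition~\ref{prop:fixed}(iii) gives $(G_n,G_n^*,G_n^{**})\rightsquigarrow(G,G',G'')$ on the lags $|t|\le L$. This argument also proves Remark~\ref{rem:fixed}.

For $|t|>L$, the bound \eqref{eq:env} shows that the last two terms in the numerator of \eqref{eq:id} are at most
\[
 Cd_n(L)\bigl\{|Z_n^\zeta(\phi_{1,\hat s})|+k^{1/2}|\hat a-a_n|\bigr\}
\]
in absolute value. The expression in braces is $O_P(1)$. By \eqref{eq:dn} and Proposition~\ref{prop:large},
\begin{equation}\label{eq:neg}
 \lim_{L\to\infty}\limsup_{n\to\infty}\PP\Bigl[\sup_{|t|>L}\sup_{x\in K}|G_n^\zeta(t,x)|>\eps\Bigr]=0,\qquad\eps>0.
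\end{equation}
Apply the portmanteau theorem on the lags $L<|t|\le L'$, and let $L'\to\infty$. This shows that $\sup_{|t|>L}\sup_x|G(t,x)|\to0$ in probability, hence almost surely by monotonicity. Thus $G$ is tight, as a uniform limit of tight processes. Together with \eqref{eq:neg}, convergence for each $L$ gives convergence of the expectations of all bounded Lipschitz functions. This proves the weak convergence in both theorems.

Let $\|\cdot\|$ be the supremum norm of the component $\iota$, and let $\E_\xi$ denote expectation given the data. For bounded continuous $g$,
\[
 \E\bigl[\{\E_\xi g(\|G_n^*\|)\}^2\bigr]=\E[g(\|G_n^*\|)g(\|G_n^{**}\|)]\to\{\E g(\|G\|)\}^2,
\]
and $\E g(\|G_n^*\|)\to\E g(\|G\|)$. Hence the conditional law of $\|G_n^*\|$ converges weakly in probability to the law of $\|G\|$; see \citet{BK19} for this device. If the distribution function $J$ of $\|G\|$ is continuous, then $J(k^{1/2}c_n^*)\to p$ in probability. Since $\|G_n\|\rightsquigarrow\|G\|$, the coverage statements follow.
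\end{proof}

\subsection{The converse results}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Choose $\theta$ with $\{2(\alpha-\gamma_\bw)\}^{-1}<\theta<\{2(\alpha-\kappa)\}^{-1}$. Put $\lambda=k^\theta$ and $N=\sum_{i\in I_1}\1(W_i>\lambda)$. Potter's bounds give $\E N\ge rv\lambda^{-\alpha-o(1)}$. Also $\E N^2\le\lambda^{-2\kappa}\E\Psi_1^2\le C\lambda^{-2\kappa}rv$. Thus
\[
 m\PP[N>0]\ge m(\E N)^2/\E N^2\ge k\lambda^{-2(\alpha-\kappa)-o(1)}\to\infty .
\]
By coupling the odd blocks, with probability tending to one some $j\in[1,n]$ has $W_j>\lambda$. By Proposition~\ref{prop:fixed}, with probability tending to one some $i\in[1,n]$ has $\hat u_n<X_i\le2u$, and there are at most $2k$ exceedances of $\hat u_n$.

Put $t=i-j$ and $y=X_i/X_j\le2/\lambda$. The function $\hat S_n^\bw(t,\cdot)$ has a jump of size at least $y^{-\hat\alpha_n}/(2k)$ at $y$, whereas $S^\bw_{\hat u_n}(t,\cdot)$ is continuous. Since $\hat\alpha_n\to\alpha$ in probability, with probability tending to one
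\[
 \sup_\TT|G_n^\bw|\ge\tfrac14k^{-1/2}(\lambda/2)^{\hat\alpha_n-\gamma_\bw}.
\]
The right side tends to infinity in probability, because $\theta(\alpha-\gamma_\bw)>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Pass to a subsequence along which $v\log T_n\ge c_1>0$. Then $r=o(1/v)$, $1/v=O(\log n)$ and $\beta(r)=o(r/n)$. Let
\[
 p=\lfloor\exp\{c_1/(20v)\}\rfloor\le T_n^{1/20},\qquad t_q=4rq,\quad q=1,\dots,p .
\]
For large $n$, all $t_q$ lie in $(r,T_n]$. Put $A_i^q=\1(W_i>1,\ W_{i+t_q}>xW_i)$. Since
\[
 \1(1<W_i\le2,\ W_{i+t_q}>2x)\le A_i^q\le\1(W_i>1,\ W_{i+t_q}>x),
\]
we have $cv^2\le\E A_0^q\le Cv^2$.

The covariance of $A_0^q$ and $A_j^{q'}$ involves the four times $0,t_q,j,j+t_{q'}$. It is $O(\beta(r))$ unless $j$ is at distance less than $r$ from one of $0$, $t_q$, $-t_{q'}$, $t_q-t_{q'}$. There are at most $8r$ such exceptional $j$. If $q\ne q'$, these four centers are distinct multiples of $4r$. For exceptional $j$, three of the four times are then at mutual distances at least $r$, and the covariance is $O(v^3)$. If $q=q'$, the covariance at exceptional $j$ lies between $-Cv^4$ and $Cv^2$, and it is at least $cv^2$ for $j=0$. With $b=\lfloor n^{1/6}\rfloor$, it follows that
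\[
 \Sigma_{qq'}:=\frac1{bv^2}\cov\Bigl(\sum_{i=1}^bA_i^q,\sum_{i=1}^bA_i^{q'}\Bigr)
\]
satisfies, uniformly in $q$ and $q'$,
\begin{equation}\label{eq:Sigma}
 c\le\Sigma_{qq}\le Cr,\qquad\Sigma_{qq'}=o(1)\quad(q\ne q').
\end{equation}

Let $Q_q=(nv^2)^{-1/2}\sum_{i=1}^n(A_i^q-\E A_i^q)$. Divide $\{1,\dots,n\}$ into blocks of length $b$ separated by gaps of length $5rp=o(b)$. The set $J$ of indices outside complete blocks has size $O(nrp/b+b)$, and $\var\sum_{i\in J}A_i^q\le Cr|J|$. The variances of its contributions to $Q_1,\dots,Q_p$ thus sum to
\[
 O\bigl(prv^{-2}(rp/b+b/n)\bigr)=o(1).
\]
The blocks can be made independent at cost $(n/b)\beta(r)\to0$.

We use Yurinskii's coupling \citep[Chapter~10, Theorem~10]{P02}. For independent centered vectors $U_j$ in $\mathbb R^p$, put $B=p\sum_j\E\|U_j\|_2^3$. Then $\sum_jU_j$ can be coupled with a centered Gaussian vector $\Gamma$ of the same covariance so that
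\[
 \PP\Bigl[\Bigl\|\sum_jU_j-\Gamma\Bigr\|_2>3\Bigr]\le CB(1+|\log B|/p).
\]
For our normalized block sums, $\|U_j\|_2\le p^{1/2}b/(n^{1/2}v)$. Hence $B\le p^{5/2}b^2n^{-1/2}v^{-3}\le n^{-1/24}v^{-3}\to0$. The covariance of $\Gamma$ is $(1+o(1))\Sigma$.

By \eqref{eq:Sigma}, $\var(\Gamma_q-\Gamma_{q'})\ge c$ for $q\ne q'$. Sudakov's inequality gives $\E\max_q\Gamma_q\ge c(\log p)^{1/2}$, and Gaussian concentration gives $\var\max_q\Gamma_q\le Cr=o(\log p)$; see \citet[Chapter~3]{LT91}. So $\max_qQ_q\ge c(\log p)^{1/2}$ with probability tending to one. By \eqref{eq:id}, uniformly in $q$,
\[
 G_n^\fw(t_q,x)=\{1+o_P(1)\}\bigl\{(x\wedge1)^{\gamma_\fw}v^{1/2}Q_q+O_P(v)\bigr\}.
\]
Since $v\log p\to c_1/20$, the first assertion follows. The conclusion of Theorem~\ref{thm:main} would instead imply $\max_{t>r}|G_n^\fw(t,x)|\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
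\emph{Construction.} We use a mixed moving maximum in which long clusters occur only at very high levels. For $d\in\{2,4,8,\dots\}$ and $1\le q\le d$, let $D_d=2\cdot8^d$ and
\[
 S_{d,q}=\{a\in\ZZ:\ 0\le a<D_d,\ \operatorname{frac}(a/8^q)<1/4\},\qquad|S_{d,q}|=D_d/4 .
\]
Let the measure $\pi$ give mass $\pi_d=c_2/(d|S_{d,q}|)^2$ to $S_{d,q}$, with $c_2$ chosen so that $\int|S|\,d\pi=1$. The sets with a given $d$ contribute $c_2/d$ to $\int|S|^2d\pi$. Therefore
\begin{equation}\label{eq:pi}
 \int|S|^2d\pi<\infty,\qquad\int|S|^2\1(|S|>M)\,d\pi\le C/\log M\quad(M>1).
\end{equation}
Take a Poisson process of points $(j,z,S)$, $j\in\ZZ$, with intensity $z^{-2}\1(z>e^{D(S)})\,dz\,\pi(dS)$ for each $j$, where $D(S_{d,q})=D_d$. Let $X_t$ be the largest $z$ among the points with $t\in j+S$, or $0$ if there is none. This series is stationary.

The expected number of points for which $j+S$ meets both $(-\infty,0]$ and $[l,\infty)$ is at most $\int De^{-D}\1(D>l)\,d\pi=O(e^{-l/2})$. Deleting these points makes the two halves independent, so $\beta(l)=O(e^{-l/2})$.

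By dominated convergence, $\PP[X_0>u]\sim1/u$. For $c>0$, the probability that two points with $z>cu$ affect a fixed finite window is $O(u^{-2})$. Hence the series is regularly varying with $\alpha=1$ and $\Theta_t=\1(a+t\in S)$, where each pair $(S,a)$ with $a\in S$ has probability $\pi\{S\}$. Thus (A) holds for $K=\{1/2\}$. With $u=n^{1/2}$, $r=\lfloor n^{1/8}\rfloor$ and $l=\lfloor n^{1/16}\rfloor$, condition (B) holds and $v\log n\to0$.

\emph{The cluster conditions.} Put $N_t(S)=|S\cap(S-t)|$, so that $\sum_tN_t(S)=|S|^2$. Bound $\psi(W_i)$ by the sum of $\psi(z/u)$ over the points covering $i$. The formula for second moments of Poisson sums gives
\[
 \E[\psi(W_0)\psi(W_t)]\le Cv\int N_t\,d\pi+Cv^2 .
\]
The same bound holds for $\PP[W_0>1,W_t>c]$. By \eqref{eq:pi}, conditions (C1) and (D) follow.

Next, $\Psi_1$ is at most the compound Poisson variable $\Psi'$ with jumps $y=\psi(z/u)\,|(j+S)\cap I_1|$. Let $\nu$ be its L\'evy measure. We have $\sum_j|(j+S)\cap I_1|=r|S|$, and $y>M$ forces $|S|>M^{1/2}$ or $\psi(z/u)>M^{1/2}$. By \eqref{eq:pi},
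\[
 \int(y+y^2)\,d\nu\le Crv,\qquad\int y^2\1(y>M)\,d\nu\le Crv/\log M .
\]
For $M\ge4$, the Mecke formula yields
\begin{align*}
 \E[\Psi'^2\1(\Psi'>M)]&=\int y\E[(y+\Psi')\1(y+\Psi'>M)]\,d\nu\\
 &\le2\int y^2\1(y>M/2)\,d\nu+\frac4M\E\Psi'^2\int y\,d\nu\le\frac{Crv}{\log M}.
\end{align*}
So the double limit in (C2) is finite.

\emph{Failure of tightness.} By Remark~\ref{rem:fixed}, the finite-dimensional distributions of $G_n^\fw$ converge to those of $G^\fw$. By \eqref{eq:cov}, the process $2^{\gamma_\fw}Z(\phi^\fw_{t,1/2})$ has covariance $\int N_tN_{t'}\,d\pi$. It is thus distributed as
\[
 \Gamma_t=\sum_{d,q}\pi_d^{1/2}g_{d,q}N_t(S_{d,q}),
\]
with iid standard normal $g_{d,q}$. By \eqref{eq:pi}, both $\var\Gamma_t$ and $\bar F_t(1/2)$ tend to zero as $t\to\infty$. A tight Gaussian process has paths that are uniformly continuous for its standard deviation semimetric \citep[Example~1.5.10]{VW96}. If $G^\fw$ were tight, we would therefore have $\Gamma_t\to0$ almost surely. We show that this is false.

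Fix $d$. For $\epsilon\in\{0,1\}^d$ with $\epsilon_d=1$, let $t=\sum_{q=1}^d\epsilon_q8^q/2$. Then $8^d/2\le t<D_d/2$ and
\[
 \operatorname{frac}(t/8^q)\in\epsilon_q/2+[0,1/14),\qquad q=1,\dots,d.
\]
If $\epsilon_q=1$, this gives $N_t(S_{d,q})=0$. If $\epsilon_q=0$, every $a\in[0,D_d/2)$ with $\operatorname{frac}(a/8^q)<1/8$ is counted, so $N_t(S_{d,q})\ge|S_{d,q}|/4$.

For $q<d$, choose $\epsilon_q=0$ exactly when $g_{d,q}>0$. At the resulting random lag, the terms of $\Gamma_t$ with this $d$ sum to at least
\[
 \frac{c_2^{1/2}}{4d}\sum_{q<d}g_{d,q}^+,
\]
which converges in probability to a positive constant as $d\to\infty$. Given $(g_{d,q})_q$, the sum of the other terms is a centered Gaussian variable, and so is nonnegative with probability at least $1/2$. Hence, for some $c>0$,
\[
 \liminf_{d\to\infty}\PP\Bigl[\sup_{t\ge8^d/2}\Gamma_t\ge c\Bigr]\ge1/2 .\qedhere
\]
\end{proof}

\end{document}
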